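# Averaging over Bayesian Networks: The Cost of Extra Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the polynomial methods for Bayesian networks with one parent per node can be extended when the task is to average over structures. The *excess* of a structure is the number of arcs that must be deleted to leave each node with at most one parent. At excess zero, the average is given by determinants. First, we show that computing it exactly is #P-hard as soon as one extra arc is allowed. This holds for binary variables, a complete database, and the BDeu or K2 metric with a uniform prior on structures. Next, we show that sampling remains tractable. For any decomposable metric with efficiently computable rational scores and any fixed $t$, structures on $n$ nodes with excess at most $t$ can be drawn exactly from their posterior in expected time $n^{2t}$ times a polynomial. Their total score has a fully polynomial randomized approximation scheme. Finally, assuming the randomized exponential time hypothesis, we show that the exponent cannot be lowered to $o(t/\log t)$, even with two parents per node.

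## 1 Introduction

A Bayesian who is unsure of the structure of a network predicts with all candidate structures at once. Given a database $D$ and a class $\mathcal G$ of structures, the probability of a new case $C$ is

$$p(C\mid D)=\sum_{B\in\mathcal G}p(C\mid B,D)\,p(B\mid D).\tag{1}$$

Chickering, Geiger, and Heckerman (1995), herein CGH, approximate this sum by its most probable structures and study the search for them. When each node has at most $k=1$ parent, the structures are branchings, and the best ones can be found in polynomial time. For $k\ge2$, CGH prove the search NP-hard, even for a metric that gives equal scores to equivalent structures. Their reduction uses a specially built prior network and an unbounded number of nodes with two parents.

Later work removed the need for approximation when $k=1$. Meilă and Jaakkola (2006) evaluate the sum over trees with the matrix-tree theorem, and the directed form of that theorem handles branchings [Tutte, 1948, Koo et al., 2007]. For unrestricted structures, exact summation and sampling are known in exponential time [Tian and He, 2009, Talvitie et al., 2019]. Harviainen and Koivisto (2023) prove that summation is #P-hard in general when the local scores are the input. They also sum and sample in polynomial time when the vertex cover number is bounded, a condition that excludes long chains.

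A natural way to move from $k=1$ toward $k=2$ is to add a few arcs to a branching. Gaspers et al. (2015) introduce this measure and find the best *polytree* with $t$ extra arcs in time $O(n^{3t+4})$. Grüttemeier and Komusiewicz (2022) prove W[1]-hardness of search for related sparse classes. Neither paper treats averaging.

In this paper, we determine how many extra arcs averaging can tolerate. In Section 3, we show that for exact computation the answer is none, even for the uninformative metrics of the CGH experiments. To our knowledge, #P-hardness was not known for any bounded number of extra arcs. In Section 4, we show that exact sampling and randomized approximation tolerate any fixed number, with no polytree restriction. We also show, under a standard complexity assumption, that the exponent of our algorithm is optimal to within a logarithmic factor. The two reductions are given in the Appendix.

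## 2 Review of Metrics and Structure Classes

Let $U$ be a set of $n$ variables, and let $D$ be a list of $m$ complete cases. A structure $B$ is a directed acyclic graph on $U$. We write $\Pi_x$ for the parents of $x$, and call $\Pi_x\cup\{x\}$ the *family* of $x$. A metric is *decomposable* if the score of a structure is a product of nonnegative local scores,

$$s(B)=\prod_{x\in U}s(x\mid\Pi_x).$$

A *join* is a node with at least two parents. The *excess* of $B$ is the sum of $|\Pi_x|-1$ over its joins. We use $\mathcal G(k,t)$ for the structures with at most $k$ parents per node and excess at most $t$. Taking $k=t+1$ leaves only the bound on excess. The total score of the class is

$$W=W(D)=\sum_{B\in\mathcal G(k,t)}s(B),$$

and the posterior probability of $B$ within the class is $s(B)/W$.

Our lower bounds concern binary variables and the following metrics. Suppose that $x$ has $d$ parents. Let $N_{jv}$ count the cases in which the parents have instance $j$ and $x$ has value $v$, and let $N_j=\sum_vN_{jv}$. An *uninformative metric* has local scores

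$$s(x\mid\Pi)=\kappa^{d}\prod_j\frac{\Gamma(2\alpha_d)}{\Gamma(2\alpha_d+N_j)}\prod_v\frac{\Gamma(\alpha_d+N_{jv})}{\Gamma(\alpha_d)},\tag{2}$$

where $\alpha_0,\dots,\alpha_k>0$ and $0<\kappa\le1$ are fixed rational numbers. The choice $\alpha_d=N'/2^{d+1}$ gives the BDeu metric with equivalent sample size $N'$ [Buntine, 1991]. The choice $\alpha_d=1$ gives the K2 metric [Cooper and Herskovits, 1992]. The factor $\kappa^d$ is the structure prior of CGH for an empty prior network, and $\kappa=1$ makes the prior uniform.

These scores are rational and computable in polynomial time. Each $s(B)$ is proportional to $p(B,D)$, with a constant that does not depend on $D$. Hence Equation 1 reads

$$p(C\mid D)=W(D,C)/W(D).\tag{3}$$

CGH observe that equivalent structures are connected by arc reversals that merely exchange two in-degrees. Thus $\mathcal G(k,t)$ is a union of equivalence classes, and BDeu remains score equivalent when the prior is restricted to this class.

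## 3 Exact Averaging

For a fixed metric, we consider two problems.

**$(k,t)$-SUM**
INSTANCE: Binary variables $U$ and a database $D$, listed case by case.
OUTPUT: The number $W(D)$.

**$(k,t)$-PREDICT**
INSTANCE: The same, together with a complete case $C$.
OUTPUT: The number $p(C\mid D)$.

For $t=0$, both are solved by determinants.

**Theorem 1** *Fix $k\ge2$, $t\ge1$, and an uninformative metric. Then $(k,t)$-SUM and $(k,t)$-PREDICT are #P-hard under polynomial-time Turing reductions. Computing $W$ is also #P-hard for the BDe metric and a database of one case, when the input includes a prior network with one many-valued hidden node.*

The last statement parallels the one-case setting of CGH.

The source of the difficulty is as follows. If $v$ has parents $a$ and $b$, then the remaining arcs must form a branching in which neither $a$ nor $b$ descends from $v$. Either condition alone is handled by linear algebra. Imposing both requires a sum over the possible paths from $v$ to $a$. Connection probabilities of this kind are computable for planar networks whose terminals lie on one face [Kenyon and Wilson, 2011].

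We instead superimpose an arbitrary graph on a complete graph. A path can then visit any subset of the components of a forest, in any order. The sum therefore reveals the elementary symmetric functions of the component sizes, and a combination of these counts perfect matchings. All arc weights in the reduction are symmetric, which is why it applies to score-equivalent metrics.

## 4 Sampling Methods

In this section, the variables need not be binary and the local scores are arbitrary. A bound $k$ on the number of parents is imposed by setting scores to zero.

**Theorem 2** *Suppose that the local scores are nonnegative rational numbers, each computable in time $L$. In expected time*

$$\tau=(t+2)^{O(t)}\,n^{2t}\,(nL)^{O(1)},$$

*one can decide whether $W>0$ and, if so, draw a structure $B$ of excess at most $t$ with probability exactly $s(B)/W$. For $0<\epsilon,\delta<1$, one can estimate $W$ within a factor $1\pm\epsilon$, with probability at least $1-\delta$, in expected time $\tau\epsilon^{-2}\log(2/\delta)$.*

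By Equation 3, the theorem also gives relative approximations to $p(C\mid D)$. It gives them for the posterior probability of an arc as well, since we can zero the scores of the families that omit the arc.

It does not suffice to choose the joins, draw a random branching, and reject if a directed cycle appears, because the chance of acceptance can be exponentially small. We also choose in advance the few nodes at which the paths leading to the joins divide. The method combines three known ideas: exposing a random forest one path at a time [Wilson, 1996], describing a tree by its branch points [Dreyfus and Wagner, 1971], and rejecting all but one description of each object [Karp et al., 1989].

### 4.1 Forests and Hitting Probabilities

Add a dummy node $v_0$, which serves as the parent of every parentless node, and let $U^+=U\cup\{v_0\}$. Define weights

$$\omega(x,y)=s(x\mid\{y\}),\qquad \omega(x,v_0)=s(x\mid\emptyset).$$

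Let $v_0\in T\subseteq U^+$. A *$T$-forest* is a parent map $\pi:U^+\setminus T\to U^+$ without cycles. Its weight is $\omega(\pi)=\prod_x\omega(x,\pi(x))$. Following parents from any node $y$ leads to a unique node of $T$, and we say that $y$ *ends* there. A node of $T$ ends at itself.

Let $Z_T$ be the total weight of all $T$-forests, and let $Z_T(y,x)$ be the weight of those in which $y$ ends at $x$. If $Z_T>0$, put

$$h_T(y,x)=Z_T(y,x)/Z_T.$$

In that case $Z_{T'}>0$ for every $T'\supseteq T$. We use two classical facts.

1. $Z_T$ is the determinant of the weighted Laplacian with the rows and columns of $T$ removed [Tutte, 1948].
2. Consider the Markov chain that moves from $z$ to $z'$ with probability proportional to $\omega(z,z')$. If $Z_T>0$, then $h_T(y,x)$ is the probability that the chain, started at $y$, first visits $T$ at $x$, counting time zero [Freidlin and Wentzell, 1984, Chapter 6, Wilson, 1996].

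Thus $Z_T$ and $Z_T(y,x)$ are computable in polynomial time. Fixing the parent of a node amounts to setting its other weights to zero. We can therefore draw a $T$-forest in proportion to its weight, one parent at a time, with or without the condition that $y$ ends at $x$.

### 4.2 Plans

A *pattern* is a rooted forest with roots $\rho_0,\dots,\rho_g$. Every other vertex is either a leaf, called a *port*, or has at least two children and is called a *fork*. The *level* of a vertex is the index of its root. Each port has a *target* in $\{1,\dots,g\}$. We require that:

- the target of each port exceeds its level;
- each of $1,\dots,g$ is the target of at least two ports;
- there are at most $t+g$ ports.

The vertices are numbered consecutively so that levels do not decrease and parents precede children. It follows that $g\le t$ and that there are at most $2t$ ports and $2t$ forks. Hence there are $(t+2)^{O(t)}$ patterns.

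A *plan* $\sigma$ is a pattern with a label on each vertex. The root $\rho_0$ has label $v_0$, and all other labels lie in $U$. The roots have distinct labels $v_0,\dots,v_g$, which form a set $R$. The ports with target $i$ have distinct labels, which form a set $\Pi_i$ not containing $v_i$. Labels may otherwise repeat.

A structure *agrees* with $\sigma$ if its joins are exactly $v_1,\dots,v_g$, with parent sets $\Pi_1,\dots,\Pi_g$. Given an $R$-forest $\pi$, let $B(\sigma,\pi)$ be the directed graph with these joins in which all other parents are given by $\pi$.

For a nonroot vertex $u$, let $y_u$ be its label and let $x_u$ be the label of its parent. Define

$$h_u=h_{R\cup\{x_u\}}(y_u,x_u),\qquad \beta(\sigma)=Z_R\prod_{i=1}^gs(v_i\mid\Pi_i)\prod_uh_u,\tag{4}$$

with $\beta(\sigma)=0$ if $Z_R=0$.

We *expose* an $R$-forest along $\sigma$ as follows. Start with $T=R$. For each nonroot vertex $u$ in order, follow parents from $y_u$ until $T$ is met, and add the nodes passed to $T$. Note that $x_u\in T$ when step $u$ begins.

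**Lemma 3** *The total score of the structures that agree with $\sigma$ is at least $\beta(\sigma)$.*

**Proof:** Assume that $\beta(\sigma)>0$. Draw an $R$-forest $\pi$ in proportion to its weight, and expose it along $\sigma$. Say that a node has level $i$ if it ends at $v_i$. Call step $u$ *good* if the level of the node $y_u$ is at most the level $\ell$ of the vertex $u$.

Condition on the earlier steps, and suppose that all were good. Then $x_u$ and all nodes of $T\setminus R$ have level at most $\ell$. The unexposed part of $\pi$ is a $T$-forest drawn in proportion to its weight. By the second fact, the node at which the path from $y_u$ meets $T$ is distributed as the first visit of the Markov chain to $T$.

If the chain first visits $R\cup\{x_u\}$ at $x_u$, then it first visits $T$ either at $x_u$ or at a node of $T\setminus R$. Hence step $u$ is good with conditional probability at least $h_u$. All steps are therefore good with probability at least $\prod_uh_u$.

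In that event, every node of $\Pi_i$ has level less than $i$. Sorting the nodes by level, and then by depth in $\pi$, shows that $B(\sigma,\pi)$ is acyclic. Distinct forests give distinct structures, and each has score $\omega(\pi)\prod_is(v_i\mid\Pi_i)$. Summing over these forests proves the lemma. □

Conversely, every structure $B$ of excess at most $t$ has a *canonical plan* $\sigma(B)$. List its joins as $v_1,\dots,v_g$ according to a topological order, and let $\pi$ be the $R$-forest formed by the other nodes' parents. Then modify this forest in three steps.

1. For each arc $a\to v_i$, hang below $a$ a new port with label $a$ and target $i$.
2. Delete the nonroot nodes that have no port below them.
3. Suppress the nonroot nodes that are left with one child.

Roots and forks are labeled by themselves. The root above a port with target $i$ is either $v_0$ or an ancestor of $v_i$ in $B$, so its index is less than $i$. The result is thus a plan. The topological order and the vertex numbering are chosen by any fixed polynomial-time rule.

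When $\pi$ is exposed along $\sigma(B)$, the path from $y_u$ first meets $T$ exactly at $x_u$. To see this, note that the path from $y_u$ up to but excluding $x_u$ consists of the nodes suppressed on the edge above $u$, together with $u$ itself if it is a fork. These sets avoid $R$ and are disjoint for different $u$.

### 4.3 The Sampler

Let $\Lambda$ be a known number with $\Lambda\ge\sum_\sigma\beta(\sigma)$. One *trial* has three steps.

1. Select each plan $\sigma$ with probability $\beta(\sigma)/\Lambda$, and fail with the remaining probability. Set $T=R$.
2. For each nonroot vertex $u$ in order, continue with probability $h_T(y_u,x_u)/h_u$ and fail otherwise. On continuing, draw a $T$-forest conditioned on $y_u$ ending at $x_u$. Keep only its path from $y_u$ to $T$, and add that path to $T$.
3. Draw a $T$-forest for the remaining nodes, completing an $R$-forest $\pi$. Output $B=B(\sigma,\pi)$ if it is acyclic and $\sigma(B)=\sigma$. Otherwise, fail.

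The ratio in Step 2 is at most one. Indeed, $R\cup\{x_u\}\subseteq T$, so a chain that first visits $T$ at $x_u$ also first visits $R\cup\{x_u\}$ there.

**Lemma 4** *A trial outputs each structure $B$ of excess at most $t$ with probability $s(B)/\Lambda$.*

**Proof:** A trial makes only choices of positive weight, so assume that $s(B)>0$. To output $B$, it must select $\sigma=\sigma(B)$ and then draw the paths obtained by exposing the forest $\pi$ of $B$. Each such path $\gamma_u$ meets $T$ at $x_u$. In particular, $h_u\ge h_T(y_u,x_u)>0$.

Let $T'$ be the set $T$ after $\gamma_u$ is added. The $T$-forests containing $\gamma_u$ have total weight $\omega(\gamma_u)Z_{T'}$. Hence the trial continues and draws $\gamma_u$ with probability

$$\frac{Z_T(y_u,x_u)}{Z_T\,h_u}\cdot\frac{\omega(\gamma_u)Z_{T'}}{Z_T(y_u,x_u)}=\frac{\omega(\gamma_u)}{h_u}\cdot\frac{Z_{T'}}{Z_T}.$$

Step 3 draws the rest of $\pi$ with probability equal to its weight divided by the final $Z_T$. The product telescopes to $\omega(\pi)/(Z_R\prod_uh_u)$. Multiplying by $\beta(\sigma)/\Lambda$ and using Equation 4 gives $s(B)/\Lambda$. □

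**Proof of Theorem 2:** We first implement Step 1. In each pattern, set aside one port for every target. Enumerate the labels of $\rho_1,\dots,\rho_g$ and of the other ports. There are at most $g+t\le2t$ such labels, and so at most $(t+2)^{O(t)}n^{2t}$ partial plans in all.

Fix a partial plan. As a function of the remaining labels, $\beta$ is a product of factors that each involve one vertex or two adjacent vertices of the pattern. The restrictions on labels are also factors of this form. Since the pattern is a forest, message passing sums $\beta$ over the completions, and samples a completion, in polynomial time.

To keep numbers short, round each nonzero sum up to a power of two, and let $\Lambda$ be the total. Select a partial plan in proportion to its rounded sum, using a stored table of cumulative totals. Keep it with probability equal to the true sum divided by the rounded sum, and then complete it. This implements Step 1 with $\Lambda\le2\sum_\sigma\beta(\sigma)$. The preparation takes time $\tau$, after which a trial takes expected polynomial time.

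A given structure agrees with at most $(t+2)^{O(t)}n^{2t}$ plans. Once the pattern is chosen, the labels of the roots and ports are determined up to order, and only the fork labels are free. Lemmas 3 and 4 now give

$$W\le\Lambda\le(t+2)^{O(t)}n^{2t}\,W.$$

Thus $W=0$ exactly when $\Lambda=0$. Otherwise, a trial succeeds with probability $W/\Lambda$, and the first success has the posterior distribution. To estimate $W$, multiply the fraction of successful trials by $\Lambda$. By the Chernoff bound, $(t+2)^{O(t)}n^{2t}\epsilon^{-2}\log(2/\delta)$ trials suffice. □

### 4.4 Growing Excess

We now let $t$ be part of the input, and write $|D|$ for the length of the database. The *randomized exponential time hypothesis* (randomized ETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$.

**Theorem 5** *Fix $k\ge2$ and an uninformative metric, and assume the randomized ETH. Let $f$ be any computable function. No randomized algorithm with expected running time $f(t)\,|D|^{o(t/\log t)}$ does either of the following on all binary databases:*

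1. *estimates $W$ within a factor $2^n$, with probability at least $2/3$;*
2. *outputs a structure whose distribution is within total variation distance $1/2$ of the posterior on $\mathcal G(k,t)$.*

## 5 Summary

We have examined averaging over the structures that lie within $t$ arcs of a branching. For the BDeu and K2 metrics, exact averaging is polynomial at $t=0$ and #P-hard at every fixed $t\ge1$. For decomposable metrics with efficiently computable rational scores, exact sampling and randomized approximation are polynomial at every fixed $t$. The degree of the polynomial is at most $2t+O(1)$, and under the randomized ETH it cannot be $o(t/\log t)$.

The logarithmic gap remains open. It is inherited from the lower bound for constraint satisfaction that we use. We have not implemented the sampler, and its running time suggests that it is useful only for small $t$.

## References

[Alon et al., 1986] Alon, N., Babai, L., and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7:567–583.

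[Buntine, 1991] Buntine, W. (1991). Theory refinement on Bayesian networks. In *Uncertainty in Artificial Intelligence*, pages 52–60.

[Chickering et al., 1995] Chickering, D., Geiger, D., and Heckerman, D. (1995). Learning Bayesian networks: Search methods and experimental results. In *Fifth International Workshop on Artificial Intelligence and Statistics*.

[Cooper and Herskovits, 1992] Cooper, G. and Herskovits, E. (1992). A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9:309–347.

[Dreyfus and Wagner, 1971] Dreyfus, S. and Wagner, R. (1971). The Steiner problem in graphs. *Networks*, 1:195–207.

[Freidlin and Wentzell, 1984] Freidlin, M. and Wentzell, A. (1984). *Random Perturbations of Dynamical Systems*. Springer.

[Gaspers et al., 2015] Gaspers, S., Koivisto, M., Liedloff, M., Ordyniak, S., and Szeider, S. (2015). On finding optimal polytrees. *Theoretical Computer Science*, 592:49–58.

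[Grüttemeier and Komusiewicz, 2022] Grüttemeier, N. and Komusiewicz, C. (2022). Learning Bayesian networks under sparsity constraints: A parameterized complexity analysis. *Journal of Artificial Intelligence Research*, 74:1225–1267.

[Harviainen and Koivisto, 2023] Harviainen, J. and Koivisto, M. (2023). Revisiting Bayesian network learning with small vertex cover. In *Uncertainty in Artificial Intelligence*.

[Karp et al., 1989] Karp, R., Luby, M., and Madras, N. (1989). Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10:429–448.

[Karthik et al., 2023] Karthik C. S., Marx, D., Pilipczuk, M., and Souza, U. (2023). Conditional lower bounds for sparse parameterized 2-CSP: A streamlined proof. arXiv:2311.05913.

[Kenyon and Wilson, 2011] Kenyon, R. and Wilson, D. (2011). Boundary partitions in trees and dimers. *Transactions of the American Mathematical Society*, 363:1325–1364.

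[Koo et al., 2007] Koo, T., Globerson, A., Carreras, X., and Collins, M. (2007). Structured prediction models via the matrix-tree theorem. In *EMNLP-CoNLL*.

[Marx, 2010] Marx, D. (2010). Can you beat treewidth? *Theory of Computing*, 6:85–112.

[Meek, 2001] Meek, C. (2001). Finding a path is harder than finding a tree. *Journal of Artificial Intelligence Research*, 15:383–389.

[Meilă and Jaakkola, 2006] Meilă, M. and Jaakkola, T. (2006). Tractable Bayesian learning of tree belief networks. *Statistics and Computing*, 16:77–92.

[Srebro, 2003] Srebro, N. (2003). Maximum likelihood bounded tree-width Markov networks. *Artificial Intelligence*, 143:123–138.

[Talvitie et al., 2019] Talvitie, T., Vuoksenmaa, A., and Koivisto, M. (2019). Exact sampling of directed acyclic graphs from modular distributions. In *Uncertainty in Artificial Intelligence*.

[Tian and He, 2009] Tian, J. and He, R. (2009). Computing posterior probabilities of structural features in Bayesian networks. In *Uncertainty in Artificial Intelligence*.

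[Tutte, 1948] Tutte, W. (1948). The dissection of equilateral triangles into equilateral triangles. *Proceedings of the Cambridge Philosophical Society*, 44:463–482.

[Valiant, 1979] Valiant, L. (1979). The complexity of computing the permanent. *Theoretical Computer Science*, 8:189–201.

[Wilson, 1996] Wilson, D. (1996). Generating random spanning trees more quickly than the cover time. In *Symposium on Theory of Computing*, pages 296–303.

## Appendix: Proofs of the Lower Bounds

Section A.1 describes the databases used by both reductions. Section A.2 proves Theorem 1, and Section A.3 proves Theorem 5. The proofs of the three lemmas about databases are deferred to Section A.4.

### A.1 Databases with Prescribed Tables

Let the variables take the values $\pm1$, and let $\chi_S$ be the product of the values of the variables in $S$. We encode weights as small biases in these products, following Srebro (2003). Meek (2001) gives another reduction that combines an explicit database with an uninformative prior.

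**Lemma 6** *Fix $k$. Let a nonnegative integer $\theta_S$ be given for each pair and each triple $S\subseteq U$, and let $Q>\sum_S\theta_S$ be an integer. In time polynomial in $n$ and $Q$, one can build a database with the following properties. Its size $m$ depends only on $n$, $k$, and $Q$. For every $T\subseteq U$ with $|T|\le k+1$, the number of cases in which $T$ has instance $\xi$ is*

$$m\,2^{-|T|}\Big(1+\frac1Q\sum_{S\subseteq T}\theta_S\,\chi_S(\xi)\Big).\tag{5}$$

**Lemma 7** *Fix $n$, $Q$, and an uninformative metric. The databases of Lemma 6 have the following properties.*

1. *The score $s(x\mid\Pi)$ depends only on the $\theta_S$ with $S\subseteq\Pi\cup\{x\}$.*
2. *There are a number $s_0>0$ and a strictly increasing function $w$ such that $s(x\mid\emptyset)=s_0$ and $s(x\mid\{y\})=s_0\,w(\theta_{\{x,y\}})$.*
3. *Suppose that the three pairs in a triple $T$ have equal coefficients. Then all members of $T$ have the same score when given the other two as parents. This score is strictly larger for $\theta_T=1$ than for $\theta_T=0$.*

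### A.2 Reduction from Counting Perfect Matchings

Counting the perfect matchings of a graph is #P-hard [Valiant, 1979]. Let $H$ be a simple graph on a set $X$ of $2j$ vertices, and let $U_0=X\cup\{a,b,v\}$, where $a$, $b$, and $v$ are new.

Give weight $\eta+\zeta$ to each edge of $H$, and weight $\eta$ to every other pair in $U_0$. The weight of a branching on $U_0$ is the product of the weights of its arcs. Let $\Phi(\eta,\zeta)$ be the total weight of the branchings in which $v$ has no parent and neither $a$ nor $b$ descends from $v$. These are exactly the branchings with $v$ parentless that remain acyclic when $a\to v$ and $b\to v$ are added.

For an acyclic set $F$ of edges of $H$, let $K_1,\dots,K_r$ be the sizes of the components of $(X,F)$, including isolated vertices. Thus $r=2j-|F|$. Let $e_i(F)$ be the $i$th elementary symmetric function of these sizes.

**Lemma 8** *With $M=1+(2j+3)\eta$,*

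$$\Phi=\sum_F\zeta^{|F|}\,K_1\cdots K_r\Big(M^{r+1}-\sum_{i=0}^r i!\,e_i(F)\,\eta^{i+1}M^{r-i}\Big).\tag{6}$$

**Proof:** We use the following form of Cayley's formula. Take a finite set of items with masses that sum to $M$. Declare some items to be roots, and suppose that $N\ge1$ items are nonroots. Weigh a forest by the product, over the nonroots, of the mass of the parent. Then the forests in which a specified nonroot ends at a specified root $\rho$ have total weight

$$\operatorname{mass}(\rho)\,M^{N-1}.\tag{7}$$

To see this, merge the roots into one item of mass $\mu$. The weighted Cayley formula gives total weight $\mu M^{N-1}$. When the merge is undone, each child of the merged item chooses a root. Prescribing the choice of the child at or above the specified nonroot replaces one factor $\mu$ by $\operatorname{mass}(\rho)$.

Now expand each factor $\eta+\zeta$ in $\Phi$, and mark the arcs that contribute $\zeta$. With directions ignored, the marked arcs form an acyclic set $F$ of edges of $H$. Each component of $(X,F)$ has exactly one node with no incoming marked arc, which we call its top. There are $K_1\cdots K_r$ ways to choose the tops, and they determine the directions of the marked arcs.

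It remains for the tops, and for $a$ and $b$, to choose either no parent, with weight $1$, or a parent in $U_0$, with weight $\eta$. The result is acyclic exactly when it is acyclic with the components contracted. We are therefore weighing forests on the following items:

- a root $v_0$ of mass $1$ and a root $v$ of mass $\eta$;
- nonroots $a$ and $b$, each of mass $\eta$;
- $r$ further nonroots, of masses $\eta K_1,\dots,\eta K_r$.

The total mass is $M$. We need the forests in which both $a$ and $b$ end at $v_0$. By Equation 7, those in which $b$ ends at $v_0$ have weight $M^{r+1}$. From these we subtract the forests in which, in addition, $a$ ends at $v$.

In such a forest, the path from $a$ to $v$ avoids $b$ and passes through some $i$ components in some order. These paths have total weight $i!\,e_i(F)\,\eta^{i+1}$. Fix one path and treat its items as roots. There remain $r-i+1$ nonroots, including $b$. By Equation 7, the completions in which $b$ ends at $v_0$ have weight $M^{r-i}$. Equation 6 follows. □

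**Proof of Theorem 1:** We first recover the number of perfect matchings from the polynomial $\Phi$. The coefficient of $\zeta^j$ in Equation 6 involves only the sets $F$ with $j$ edges, for which $r=j$. The polynomials

$$M^{j+1},\ \eta M^{j},\ \dots,\ \eta^{j+1}$$

vanish to different orders at $\eta=0$, so they are linearly independent. Solving a linear system therefore yields

$$E_i=\sum_{|F|=j}K_1\cdots K_j\;e_i(F),\qquad i=0,\dots,j.$$

From these numbers we form

$$\sum_{i=0}^j(-1)^{j-i}E_i=\sum_{|F|=j}\ \prod_{l=1}^jK_l(K_l-1).\tag{8}$$

A term on the right vanishes if $F$ leaves a vertex isolated. Otherwise, its $j$ components cover $2j$ vertices and each has at least two, so $F$ is a perfect matching. Thus Equation 8 equals $2^j$ times the number of perfect matchings of $H$.

Next, we compute $\Phi$ with an oracle for $(k,t)$-SUM. Let $T_1=\{a,b,v\}$, let $T_2,\dots,T_t$ be disjoint triples of new variables, and let $U=X\cup T_1\cup\dots\cup T_t$. Divide the pairs in $U$ into three types. The edges of $H$ have type 1, the other pairs in $U_0$ have type 0, and all remaining pairs have type 2.

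For $(c_0,c_1,c_2)\in\{0,\dots,n\}^3$ and $\varepsilon\in\{0,1\}^t$, apply Lemma 6 with $Q=n^3$ and the following coefficients. A pair of type $i$ receives $c_i$, the triple $T_i$ receives $\varepsilon_i$, and every other triple receives $0$. Call the resulting database $D_{c,\varepsilon}$. Since $t$ is fixed, there are polynomially many such databases. Consider

$$\sum_{\varepsilon\in\{0,1\}^t}(-1)^{t-\varepsilon_1-\dots-\varepsilon_t}\,W(D_{c,\varepsilon}).\tag{9}$$

By Lemma 7(1), a structure cancels from this sum unless every $T_i$ is contained in one of its families. The family of a join with $d$ parents contains at most $\lfloor(d+1)/3\rfloor$ of the disjoint triples $T_i$. This number is at most $d-1$, with equality only for $d=2$. Since the excess is at most $t$, a surviving structure has exactly $t$ joins, and their families are $T_1,\dots,T_t$.

Let $\Delta_i>0$ be the increase in the score of the join in $T_i$ when $\varepsilon_i$ changes from $0$ to $1$. By Lemma 7(3), it does not depend on which member of $T_i$ is the join. Equation 9 therefore equals

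$$s_0^{\,n-t}\,\Delta_1\cdots\Delta_t\;P\big(w(c_0),w(c_1),w(c_2)\big).$$

Here $P(w_0,w_1,w_2)$ is the sum, over the surviving structures, of a product with one factor $w_i$ for each arc of type $i$ that does not enter a join.

The polynomial $P$ does not depend on $c$, and its degree is at most $n$. The numbers $s_0$, $\Delta_i$, and $w(c_i)$ are computable from Equation 2, and $w(0),\dots,w(n)$ are distinct. Hence interpolation recovers $P$ in polynomial time.

Setting $w_2=0$ separates $T_2,\dots,T_t$ from all other nodes, and each contributes a factor $3$ for the choice of its join. The three choices of the join in $T_1$ contribute equally, by symmetry. Consequently,

$$P(\eta,\eta+\zeta,0)=3^t\,\Phi(\eta,\zeta),$$

and $(k,t)$-SUM is #P-hard.

An oracle for $(k,t)$-PREDICT gives $W(D)/W(\emptyset)$ by Equation 3, one case at a time. The reduction above is linear in the values of $W$, and $W(\emptyset)$ is the same for all graphs on $2j$ vertices. We therefore obtain the number of perfect matchings divided by $W(\emptyset)$. Running the same procedure on a graph of $j$ disjoint edges reveals the divisor.

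For the last statement, use the empirical distribution of $D_{c,\varepsilon}$ as the prior distribution. It is represented by a network in which one hidden node selects a case and the variables copy it. With the single observed case $(1,\dots,1)$, the BDe local score is $\kappa^{|\Pi|}p(x=1\mid\Pi=1)$, as in CGH. Equation 5 gives $s_0=1/2$ and $w(\theta)=\kappa(1+\theta/Q)$. For a triple $T$ whose pairs all have coefficient $\theta$, the score of the join is

$$\frac{\kappa^2}{2}\cdot\frac{Q+3\theta+\theta_T}{Q+\theta}.$$

All three properties in Lemma 7 hold, so the same reduction applies. □

### A.3 Reduction from Constraint Satisfaction

A binary constraint satisfaction problem has variables $1,\dots,p$ with finite domains, and $q$ constraints, each listing the allowed pairs of values for two variables. We use the following result [Marx, 2010, Karthik et al., 2023, Theorems 1.4 and 1.5]. Under the ETH, no algorithm decides satisfiability in time $f(q)N^{o(q/\log q)}$, where $N$ is the domain size and $f$ is computable, even when the constraint graph is simple and 3-regular. The proof is a deterministic reduction from 3-SAT, so the randomized ETH excludes bounded-error algorithms as well.

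Given nonnegative integers $\varphi(S)$ on the pairs and triples in $U$, define

$$F(B)=\sum_{x\in U}\ \sum_{x\in S\subseteq\Pi_x\cup\{x\}}\varphi(S).$$

The next lemma turns $F$ into a score. Logarithms are natural.

**Lemma 9** *Fix $k$ and an uninformative metric. In time polynomial in $n$ and $\max_S\varphi(S)$, one can build a database of $m$ cases and a rational number $\gamma\ge8n^2$ such that every structure with at most $k$ parents per node satisfies*

$$\big|\log s(B)+mn\log2-\gamma F(B)\big|\le\gamma/4.$$

Take an instance with a simple 3-regular constraint graph and disjoint domains, and set $t=2q-1$. The set $U$ consists of:

- a node $o$;
- a *value node* for each element of each domain, forming a set $V$;
- a *tuple node* $y=(e,a,b)$ for each constraint $e$ and allowed pair $(a,b)$, forming sets $Y_e$ with union $Y$;
- nodes $c_1,\dots,c_q$ and $z_2,\dots,z_q$.

We write $z_1=c_1$ and $z=z_q$.

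The *marked triples* are $\{a,b,y\}$ for each $y=(e,a,b)$, with *head* $y$, and $\{z_{e-1},c_e,z_e\}$ for each $e\ge2$, with head $z_e$. The *marked pairs* are:

- the head of a marked triple with either of its other members;
- $\{o,a\}$ and $\{z,a\}$ for each $a\in V$;
- $\{c_e,y\}$ for each $y\in Y_e$.

Two marked triples share at most one node. The two nonhead members of a marked triple never form a marked pair.

Set $\varphi=n^2$ on all marked sets and $\varphi=0$ elsewhere. Then add $n$ on each marked pair $\{c_e,y\}$, and add $1$ on each marked pair $\{z,a\}$. Finally, let

$$F^*=n^2(n-1+2t)+n|Y|+|V|-p.$$

**Lemma 10** *Every $B\in\mathcal G(k,t)$ has $F(B)\le F^*$. Equality is attainable if and only if the instance is satisfiable.*

**Proof:** Write $F(B)=n^2N_2+nN_1+N_0$. Here $N_2$ counts the arcs on marked pairs, plus the marked triples formed by a node and two of its parents. The number $N_1$ counts the arcs on marked pairs $\{c_e,y\}$, and $N_0$ counts the arcs on marked pairs $\{z,a\}$. Since $N_0,N_1<n$, we may compare the triples $(N_2,N_1,N_0)$ lexicographically.

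There are at most $n-1+t$ arcs. A join with $d$ parents forms at most $\lfloor d/2\rfloor$ marked triples. This number is at most $d-1$, with equality only for $d=2$. Hence $N_2\le n-1+2t$.

Suppose that equality holds. Then all arcs lie on marked pairs, and there are exactly $t$ joins, each of whose families is a marked triple. Each join is the head of its triple, since the two nonheads cannot be adjacent. At most $q-1$ joins are among $z_2,\dots,z_q$, so at least $q$ are tuple nodes.

A tuple node in $Y_e$ that is a join can be adjacent to $c_e$ only as a parent of $c_e$. The node $c_e$ is not a head, so it has at most one parent. Thus $N_1=|Y|$, the largest possible value, requires that each $Y_e$ contain at most one join.

Suppose that $N_1=|Y|$. Then each $Y_e$ contains exactly one join $y_e$, which is the parent of $c_e$, and all of $z_2,\dots,z_q$ are joins. Every value occurring in some $y_e$ is therefore an ancestor of $z$. The parents of $z$ are $z_{q-1}$ and $c_q$, so no such value is adjacent to $z$. Each variable contributes at least one such value, which gives $N_0\le|V|-p$. Equality requires exactly one value per variable, and these values form a satisfying assignment.

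Conversely, take a satisfying assignment, and let $y_e$ be the tuple that it selects in constraint $e$. Let $o$ be the parent of the selected values. Give each $y_e$ and each $z_e$ with $e\ge2$ the other members of its triple as parents. Let $y_e$ be the parent of $c_e$, and let $c_e$ be the parent of the rest of $Y_e$. Let $z$ be the parent of the unselected values. This structure lies in $\mathcal G(2,t)$ and attains $F^*$. □

**Proof of Theorem 5:** Apply Lemma 9 to $\varphi$. The size of the database is polynomial in $N$ and $q$, with a degree that depends only on $k$. Put $b^*=\gamma F^*-mn\log2$.

A structure with $F(B)=F^*$ has log score at least $b^*-\gamma/4$. There are at most $2^{n^2}$ structures, and $n^2\log2\le\gamma/8$. Hence the structures with $F(B)\le F^*-1$ have a total score whose logarithm is at most

$$b^*-3\gamma/4+n^2\log2\le b^*-5\gamma/8.$$

By Lemma 10, the satisfiable and unsatisfiable cases are separated in $\log W$ by at least $3\gamma/8\ge3n^2$. An estimate of $W$ within a factor $2^n$ therefore decides the instance.

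If the instance is satisfiable, the posterior gives probability at least $1-e^{-3n^2}$ to the structures with $F(B)=F^*$. A sampler within total variation distance $1/2$ returns one with probability at least $1/3$, and we can check this by evaluating $F$. A constant number of samples therefore decides the instance.

An expected time bound becomes a worst-case bound by truncation and repetition. Since $t=2q-1$, either algorithm would contradict the lower bound for constraint satisfaction. □

### A.4 Proofs of the Database Lemmas

**Proof of Lemma 6:** We start with a list $\Omega$ of at most $(2n)^{k+4}$ cases in which every set of at most $k+4$ variables is exactly uniform. The construction is standard (see, e.g., [Alon et al., 1986]). Identify the variables with distinct points in a field of order $2^\ell$, where $n\le2^\ell<2n$. Each polynomial of degree at most $k+3$ gives one case, in which a variable takes the sign determined by the first bit of the polynomial's value there.

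Include each case $C$ of $\Omega$ exactly $Q+\sum_S\theta_S\chi_S(C)$ times. This is a positive integer, and the total is $m=Q|\Omega|$.

For $|T|\le k+1$, the set $T\cup S$ has at most $k+4$ elements. The sum of $\chi_S$ over the cases of $\Omega$ in which $T$ has instance $\xi$ is therefore $|\Omega|2^{-|T|}\chi_S(\xi)$ if $S\subseteq T$, and zero otherwise. Equation 5 follows. □

**Proof of Lemma 7:** The first property is immediate from Equations 2 and 5. For the others, we use the strict convexity of $\log\Gamma$. It implies that $\Gamma(c+u)\Gamma(c-u)$ is strictly increasing in $u$ for $0\le u<c$.

Every variable takes each value $m/2$ times, so $s(x\mid\emptyset)$ is a constant. With one parent, each $N_j$ equals $m/2$, and the two counts $N_{jv}$ are $\frac m4(1\pm\theta_{\{x,y\}}/Q)$. The score is thus a strictly increasing function of $\theta_{\{x,y\}}$, the same for all pairs.

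For a triple $T$ with equal pair coefficients, the table of counts is invariant under permutations of $T$. Hence the three scores are equal. Changing $\theta_T$ from $0$ to $1$ leaves every $N_j$ unchanged. The counts of the instances $\xi$ and $-\xi$ are equal when $\theta_T=0$, and they move by equal nonzero amounts in opposite directions. Each of these four pairs of instances therefore contributes a strictly larger factor to Equation 2. □

**Proof of Lemma 9:** Let $\hat\varphi=\max(1,\max_S\varphi(S))$, and let $C_0$ be a sufficiently large integer constant. Set

$$A=C_0n\hat\varphi,\qquad Q=C_0n^3A\hat\varphi^2,\qquad\theta_S=\big\lceil A\sqrt{\varphi(S)}\,\big\rceil.$$

Apply Lemma 6, and repeat every case $Q^3$ times. Equation 5 still holds, and now $m\ge Q^4$. Put $\gamma=mA^2/(2Q^2)$, so that

$$\gamma\ge A^2\sqrt m/2\ge8n^2.$$

All implied constants below depend only on $k$ and the metric.

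For $|T|\le k+1$, let $u=Q^{-1}\sum_{S\subseteq T}\theta_S\chi_S$. The empirical entropy of $T$ is

$$\operatorname{Ent}(T)=|T|\log2-\mathbb E\big[(1+u)\log(1+u)\big],$$

where the expectation is over uniform instances of $T$. We have $|u|=O(A\hat\varphi^{1/2}/Q)$, which is at most $1/2$ for large $C_0$. Also, $\mathbb E\,u=0$ and $\mathbb E\,u^2=Q^{-2}\sum_{S\subseteq T}\theta_S^2$. Using

$$(1+u)\log(1+u)=u+u^2/2+O(|u|^3),\qquad\theta_S^2=A^2\varphi(S)+O(A\hat\varphi^{1/2}),$$

we obtain

$$m\operatorname{Ent}(T)=m|T|\log2-\gamma\sum_{S\subseteq T}\varphi(S)+\gamma\cdot O\!\left(\frac{\hat\varphi^{1/2}}A+\frac{A\hat\varphi^{3/2}}Q\right).$$

The last term is $O(\gamma/(C_0n))$. Stirling's formula, applied to Equation 2, gives

$$\log s(x\mid\Pi)=-m\big[\operatorname{Ent}(\Pi\cup\{x\})-\operatorname{Ent}(\Pi)\big]+O(\log m).$$

Summing over the nodes yields

$$\log s(B)=-mn\log2+\gamma F(B)+O(\gamma/C_0+n\log m).$$

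Since $\gamma\ge C_0^2n^2\sqrt m/2$, the error is at most $\gamma/4$ for large $C_0$. □
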